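# A Characterization Theorem for Equivariant Measure Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A measure selection rule picks one element from a convex set of probability distributions. Jaeger (2003) proposed that such a rule should be equivariant under reweightings of the states, that is, commute with Bayesian updating on positive likelihoods. He left open which equivariant rule is the right one. We consider rules defined on all compact convex sets of strictly positive distributions over all finite state spaces. We show that exactly one of them is equivariant and satisfies four principles that also hold for maximum entropy: renaming, continuity, irrelevance of an independent fair coin, and a disjunction principle. This rule selects the distribution $q$ that minimizes the worst-case ratio of the arithmetic to the geometric mean of the likelihood ratios $p_i/q_i$. Neither a loss function nor a minimax criterion is assumed. We also identify Jaeger's own rule as a Bayes estimator for the same loss, and show where equivariance conflicts with the obstinacy and independence principles.

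**Keywords**

Probabilistic Reasoning, Measure Selection, Equivariance, Minimax

## 1 Introduction

A rule of probabilistic inference is best defended by listing properties that a reasonable rule should have, and proving that only one rule has them. In the problem of *measure selection*, one distribution must be chosen from the convex set of those compatible with our knowledge. For this problem such a defense was given by Shore and Johnson (1980) and by Paris and Vencovská (1990). Both arrive at entropy maximization. Maximum entropy, however, selects the uniform distribution whenever it can, and so does not commute with Bayesian updating. When all distributions in the set are updated on the same evidence, the distribution selected afterwards need not be the update of the one selected before.

Jaeger (2003) proposed to make this commutation a principle. Let $\Delta^n$ be the set of distributions on $n$ states, and let $T_n$ be the group of reweightings

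$$t_r(p)=(r_1p_1,\dots,r_np_n)\Big/\sum_i r_ip_i\qquad(r_1,\dots,r_n>0).$$

His representation theorem says that for $n\ge3$ these are the only bijections of $\Delta^n$ that preserve supports and mixtures. They can therefore be read as changes of coordinates, which a selection rule should respect. Jaeger constructed one $T_n$-equivariant rule on full-dimensional sets in the interior of $\Delta^n$, without claiming that it is the best. He observed that equivariance alone leaves a free choice on every orbit, and asked how many of the classical principles can be kept alongside it.

The aim of this paper is to do for equivariant selection what the classical theorems do for maximum entropy. In section 2 we state four principles that maximum entropy satisfies, one of which relates state spaces of different sizes. We show that, on compact convex sets of strictly positive distributions, adding equivariance leaves exactly one rule. Section 3 connects this rule with Haldane's prior, and section 4 takes up Jaeger's questions about the classical principles. The proofs are in appendix A.

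## 2 Characterization Theorem

We write $u$ for the uniform distribution, whatever the number of states. Let $\mathcal K^n$ be the set of nonempty compact convex subsets of $\operatorname{int}\Delta^n$, the set of strictly positive distributions. Some restriction of the domain is unavoidable: no rule that respects both reweightings and permutations can select a point from $\Delta^n$ itself (Jaeger 2003, section 4.2). We follow Jaeger in staying in the interior, but we admit sets of every dimension.

**Definition 2.1** A *selection rule* assigns to every $A\in\mathcal K^n$, for every $n\ge2$, a point $\mathit{sel}(A)\in A$.

Let $\kappa:\Delta^n\to\Delta^{2n}$ be the map $\kappa p=\frac12(p_1,p_1,p_2,p_2,\dots,p_n,p_n)$. It extends the state space by the toss of an independent fair coin.

**Definition 2.2** We consider the following principles, for all $n$ and all $A,B\in\mathcal K^n$.

- **(P1) Equivariance.** $\mathit{sel}(tA)=t\,\mathit{sel}(A)$ for all $t\in T_n$.
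- **(P2) Renaming.** $\mathit{sel}(\pi A)=\pi\,\mathit{sel}(A)$ for all permutations $\pi$ of the states.
- **(P3) Continuity.** $\mathit{sel}$ is continuous on $\mathcal K^n$ in the Hausdorff metric.
- **(P4) Irrelevant coin.** $\mathit{sel}(\kappa A)=\kappa\,\mathit{sel}(A)$.
- **(P5) Disjunction.** If $\mathit{sel}(A)=\mathit{sel}(B)=q$, then $\mathit{sel}(\operatorname{conv}(A\cup B))=q$.

Renaming and continuity are among the principles discussed by Paris (1994), and (P4) is in the spirit of his principle of irrelevant information. Principle (P5) is reasoning by cases. If we would select $q$ on learning $A$, and also on learning $B$, then we should select $q$ from the strongest convex statement that follows from "$A$ or $B$". It is the counterpart of the rule *Or* of nonmonotonic logic (Kraus, Lehmann & Magidor 1990). Under the name quasi-consistency, the same idea occurs in the axiomatization of the center of a tree (McMorris, Roberts & Wang 2001, Mulder, Pelsmajer & Reid 2008).

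**Definition 2.3** For $p,q\in\operatorname{int}\Delta^n$ let

$$d(p,q):=\log\Big(\frac1n\sum_i\frac{p_i}{q_i}\Big)-\frac1n\sum_i\log\frac{p_i}{q_i}.$$

The *minimax rule* is

$$\mathit{sel}_{mm}(A):=\operatorname*{arg\,min}_{q\in\operatorname{int}\Delta^n}\ \max_{p\in A}\ d(p,q).$$

The loss $d$ is the logarithm of the ratio between the arithmetic and the geometric mean of the $p_i/q_i$. It is the scale-free form of the Itakura–Saito divergence, known from speech processing (Itakura 1975). The minimization is not restricted to $A$, but the next lemma shows that the minimizer lies there.

**Lemma 2.4** For $A\in\mathcal K^n$ the minimizer in definition 2.3 exists and is unique. It equals $q$ iff $q$ is a mixture of points at which $d(\cdot,q)$ attains its maximum over $A$.

Criteria of this kind are familiar for smallest enclosing Bregman balls (Nock & Nielsen 2005). Our main result is the following.

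**Theorem 2.5** A selection rule satisfies (P1)–(P5) iff it is $\mathit{sel}_{mm}$.

The proof uses only polytopes. The theorem therefore also holds for rules defined only on the polytopes in the $\mathcal K^n$, that is, on knowledge given by finitely many linear constraints that keep all probabilities positive.

**Example 2.6** Two observers report the relative frequencies of three bird species as $(1,1,4)/6$ and $(1,1,1)/3$. Let $A$ be the set of mixtures of their reports. Maximum entropy selects the second report. Now suppose that the data are restated by biomass, and that birds of the first two species are four times as heavy as those of the third. The reports become $(1,1,1)/3$ and $(4,4,1)/9$, and maximum entropy selects the first one.

By lemma 2.4, the minimax rule selects the mixture $q\propto(1,1,z)$ at which both reports have the same loss. This means $(2z+4)^3=4(2z+1)^3$, so that $z\approx2.054$ and $q\approx(0.247,0.247,0.507)$. Selecting after the change of units gives the same answer, expressed in the new units.

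The example can also be read as a problem of opinion pooling, where (P1) is called external Bayesianity (Madansky 1964, Genest & Zidek 1986). Geometric pooling has this property but can leave the convex hull of the opinions. The minimax rule has it and stays in the hull.

Several earlier results are close to theorem 2.5. Chambers and Hayashi (2010) show that no selection from sets of priors commutes with conditioning on events. Equivariance concerns only evidence with positive likelihoods, and so escapes their impossibility theorem. Csiszár (1991) derives the Itakura–Saito divergence from scale invariance, for rules that project a given prior guess onto the constraints. Trésor, van de Laar and de Vries (2026) use invariance under reweighting to single out the Kullback–Leibler divergence among methods that minimize a divergence. In our setting no prior guess is given, and no optimization is presupposed. Finally, Klee (1960) and Garkavi (1964) show that, in dimension at least three, a norm whose minimax centers always lie in the convex hull comes from an inner product. The last part of our proof is a rigidity argument in their spirit, but we first have to produce the "balls" from the principles.

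The proof has three steps. First, if several finite sets all have the selection $u$, then one of them must surround $u$ with its points on the boundary of their joint convex hull. Otherwise an extra coin can be given a bias without breaking the symmetry between its sides. Second, peeling off such sets one layer at a time yields symmetric convex bodies that behave like balls around $u$. Third, equivariance restricts the normals of these bodies. After many coins have been added, only the level sets of $d(\cdot,u)$ remain possible.

## 3 Haldane's Prior

Let $H$ be Haldane's prior, with density $\prod_ip_i^{-1}$ on $\operatorname{int}\Delta^n$. It is invariant under $T_n$ (Jaeger 2003, theorem 3.2). For a full-dimensional $A\in\mathcal K^n$, let $\mathit{chm}(A)$ be the center of mass of $A$ with respect to $H$. Jaeger's equivariant rule selects the point $q$ for which $\mathit{chm}(t_{1/q}A)=u$, where $1/q=(1/q_1,\dots,1/q_n)$. His construction mentions no loss function, but the same loss underlies it.

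**Proposition 3.1** Let $A\in\mathcal K^n$ be full-dimensional. The function $q\mapsto\int_Ad(p,q)\,dH(p)$ has a unique minimizer, and this is the only $q$ with $\mathit{chm}(t_{1/q}A)=u$.

Jaeger's rule and the minimax rule are thus the Bayes and the minimax solution of one estimation problem. The first averages the loss over $A$ under the invariant prior, and the second takes its largest value.

## 4 The Classical Principles

The *obstinacy principle* demands that $\mathit{sel}(B)=\mathit{sel}(A)$ whenever $\mathit{sel}(A)\in B\subseteq A$. Jaeger (2003, section 5) asked whether it is inconsistent with equivariance. He also asked whether an equivariant rule can satisfy most, or all, of the other principles of Paris and Vencovská.

For the first question we adapt the bargaining solution of Nash (1950). For a state $j$ let

$$N^j(A):=\operatorname*{arg\,max}_{p\in A}\ \prod_i\frac{p_i}{p_j}.$$

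Let $\mathit{sel}_{P}(A)$ be the Perron eigenvector, normalized to sum 1, of the positive matrix with entries $M_{ij}=N^j(A)_i/N^j(A)_j$. The next proposition also shows that none of (P1), (P2) and (P5) can be omitted from theorem 2.5.

**Proposition 4.1**

(i) Maximum entropy satisfies (P1)–(P5) except (P1).

(ii) $N^1$ is a selection rule that satisfies obstinacy, and (P1)–(P5) except (P2).

(iii) $\mathit{sel}_P$ is a selection rule that satisfies (P1)–(P5) except (P5).

(iv) No selection rule satisfies obstinacy, (P1) and (P2).

Obstinacy is therefore compatible with equivariance, but only for rules that treat the states unequally.

Giving up obstinacy does not rescue all the other principles. The *independence principle*, in its unconditional case, requires that the product distribution be selected when only the marginals of two binary variables are known. Such knowledge allows zero probabilities, so here we have to go beyond $\mathcal K^n$.

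**Proposition 4.2** Let $J\subseteq\Delta^4$ be the set of joint distributions of two binary variables that take the value 1 with probabilities $1/5$ and $2/5$. Consider any rule that is defined on $J$ and its images under permutations and $T_4$, and satisfies (P1) and (P2) on these sets. This rule does not select the product distribution from $J$.

A different form of independence does hold, although we did not postulate it. For $A\in\mathcal K^n$ and $B\in\mathcal K^m$, let $A\otimes B$ be the convex hull of the product distributions $p\otimes p'$ with $p\in A$ and $p'\in B$. By a *splitting* we mean a map that replaces one state by two states, each with half of its probability.

**Corollary 4.3**

(i) A selection rule that satisfies (P1)–(P5) also satisfies $\mathit{sel}(A\otimes B)=\mathit{sel}(A)\otimes\mathit{sel}(B)$.

(ii) No selection rule that satisfies (P1), (P2), (P3) and (P5) commutes with all splittings.

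Part (ii) marks the limit of what equivariance achieves. The minimax rule has no favorite distribution, but it still counts every state once. Like maximum entropy, it depends on how the possibilities are divided into states (see Halpern & Koller 2004 on this issue in general).

## 5 Conclusions

On compact convex sets of strictly positive distributions, equivariance has a canonical selection rule. It is determined by equivariance together with four principles that maximum entropy also satisfies. These principles force both the minimax criterion and the loss to which it is applied.

Our proof uses (P4) to pass to larger state spaces, and we do not know for which fixed $n\geq3$ the other four principles suffice. Nor have we decided whether continuity can be dropped. The theorem says nothing about sets that reach the boundary of $\Delta^n$, and proposition 4.2 shows that any extension to them must give up more than obstinacy. For a polytope given by its vertices, $\mathit{sel}_{mm}$ is found by a convex minimization in $\log q$. We have not studied its complexity for polytopes given by constraints.

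## A Proofs for Sections 2–4

We write $\langle\cdot,\cdot\rangle$ for the scalar product and $e_i$ for the unit vectors. Interiors and boundaries of subsets of $\Delta^n$ are taken in the affine hull of $\Delta^n$. Every $t\in T_n$ maps convex hulls to convex hulls, and $d(tp,tq)=d(p,q)$. We put

$$\varphi(p):=d(p,u)=-\log n-\frac1n\sum_i\log p_i .$$

This function is strictly convex, and its sublevel sets are compact subsets of $\operatorname{int}\Delta^n$.

**Proof of Lemma 2.4:** Write $y=\log q$, taken modulo constant vectors. Then

$$d(p,q)=\log\sum_ip_ie^{-y_i}+\frac1n\sum_iy_i+\text{const}(p).$$

This is strictly convex in $y$ and tends to infinity with $y$. Its gradient is

$$\nabla_y\,d(p,q)=u-t_{1/q}\,p. \tag{1}$$

The maximum over the compact set $A$ is again strictly convex and tends to infinity, so it has a unique minimizer.

Let $A_q$ be the set of maximizers of $d(\cdot,q)$ in $A$. If $0$ is in the convex hull of the gradients (1) for $p\in A_q$, then $q$ is the minimizer, by convexity. Otherwise some direction has a negative scalar product with all these gradients. By compactness, a small step in that direction decreases the maximum. So $q$ is the minimizer iff $u\in\operatorname{conv}t_{1/q}A_q$, that is, iff $q\in\operatorname{conv}A_q$. □

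**Theorem 2.5** A selection rule satisfies (P1)–(P5) iff it is $\mathit{sel}_{mm}$.

**Proof:** By lemma 2.4, $\mathit{sel}_{mm}$ is a selection rule. It satisfies (P1) and (P2) because $d$ is invariant. If $A_k\to A$ in $\mathcal K^n$, every limit point of $\mathit{sel}_{mm}(A_k)$ lies in $A$ and minimizes $\max_{p\in A}d(p,\cdot)$. This gives (P3). Principle (P4) follows from lemma 2.4 and $d(\kappa p,\kappa q)=d(p,q)$. For (P5) we may assume $q=u$. Since $\varphi$ is convex, its maximizers on $\operatorname{conv}(A\cup B)$ include all its maximizers on $A$ or all those on $B$. Lemma 2.4 then applies.

Now let $\mathit{sel}$ be any rule that satisfies (P1)–(P5). For a finite set $F\subseteq\operatorname{int}\Delta^n$ we write $\mathit{sel}(F)$ for $\mathit{sel}(\operatorname{conv}F)$, and call $F$ *centered* if $\mathit{sel}(F)=u$. A set is *symmetric* if it is invariant under all permutations. We use three facts.

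- If a composition of permutations and reweightings maps $F$ onto itself, then it fixes $\mathit{sel}(F)$. In particular, symmetric finite sets are centered.
- A symmetric nonempty convex set other than $\{u\}$ has $u$ in its interior. Indeed, its affine hull has all the directions $e_i-e_j$, and $u$ is the average of the permutations of an interior point.
- If compact convex sets $E_k$ converge to $E$, then every compact subset of $\operatorname{int}E$ lies in $\operatorname{int}E_k$ for large $k$.

For the first two lemmas we add a coin that may be biased in the first state. We identify a pair $(p,\eta)$, where $p\in\operatorname{int}\Delta^n$ and $|\eta|<p_1$, with

$$\tfrac12(p_1+\eta,\ p_1-\eta,\ p_2,p_2,\dots,p_n,p_n)\in\Delta^{2n}.$$

These pairs form an $n$-dimensional convex set $Y$, and we call $\eta$ the *height*. The identification is affine, and $\mathit{sel}$ maps subsets of $Y$ into $Y$. By (P4), $\mathit{sel}(F\times\{0\})=(\mathit{sel}(F),0)$. By (P1) and (P2) for $2n$ states, $\mathit{sel}$ commutes with the reflection $(p,\eta)\mapsto(p,-\eta)$, with permutations of $p_2,\dots,p_n$, and with the maps

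$$\hat t_r(p,\eta):=\big(t_rp,\ r_1\eta/\langle r,p\rangle\big).$$

Interiors of subsets of $Y$ are taken in $Y$.

**Lemma A.1** Let $n\ge3$, and let $K\in\mathcal K^n$ be a polytope with $u\in\operatorname{int}K$. There are $p\in\operatorname{int}K$, $\ell>0$, and a compact subset $C$ of the interior of the bipyramid

$$P:=\operatorname{conv}\big(K\times\{0\}\cup\{(p,\ell),(p,-\ell)\}\big)\subseteq Y$$

with the following property. For every $\theta$ with $|\theta|\le\ell/24$ there are finite sets $C^+,C^-\subseteq C$ such that

$$\mathit{sel}(C^+\cup\{(p,\ell)\})=\mathit{sel}(C^-\cup\{(p,-\ell)\})=(u,\theta).$$

**Proof of lemma:** The distributions fixed by all permutations of the states $2,\dots,n$ are those of the form $a(\tau):=(1-\tau)u+\tau e_1$. Let $p:=a(c)$, with $c>0$ so small that $p+3(b-p)\in\operatorname{int}K$ for every permutation $b$ of $p$, including $p$ itself.

For $\tau$ near $0$ let $t:=t_{a(\tau)}$. This map sends $u$ to $a(\tau)$ and commutes with permutations of the states $2,\dots,n$. Hence $t^{-1}p=a(c')$ with $c'$ near $c$, and the permutations of this point are the $n$ vertices of a simplex. Let $S_\tau$ be their image under $t$. Then $S_\tau$ is the vertex set of a simplex and contains $p$. It depends continuously on $\tau$, it is invariant under permutations of the states $2,\dots,n$, and $\mathit{sel}(S_\tau)=a(\tau)$.

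In $S_0$ all barycentric coordinates of $u$ equal $1/n\le1/3$. We can therefore fix $\tau_0>0$ such that for $|\tau|\le\tau_0$:

- $u\in\operatorname{conv}S_\tau$, and the barycentric coordinate $\lambda$ of $u$ at the vertex $p$ is at most $3/8$;
- $p+3(b-p)\in\operatorname{int}K$ for all $b\in S_\tau$.

For small $\ell\ge0$ and $|\theta|\le\ell/24$, lift $p$ to height $\ell$, and the other points of $S_\tau$ to height

$$\ell':=\frac{\theta-\lambda\ell}{1-\lambda},\qquad\text{so that}\quad|\ell'|\le\tfrac23\ell .$$

The convex hull of the lifted set is the graph of an affine function on $\operatorname{conv}S_\tau$, whose value at $u$ is $\theta$. By symmetry, its selection has the form $(a(\tau'),\eta)$. Here $\tau'$ is a continuous function of $(\tau,\ell,\theta)$, and $\tau'=\tau$ when $\ell=\theta=0$.

Fix $\ell>0$ so small that $P\subseteq Y$, and that for all $|\theta|\le\ell/24$ we have $\tau'<0$ at $\tau=-\tau_0$ and $\tau'>0$ at $\tau=\tau_0$. For each such $\theta$, some $\tau$ then gives $\tau'=0$. The selection lies on the graph, so it is $(u,\theta)$.

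Let $C$ consist of all $(b,\eta)$ with $b\in S_\tau\setminus\{p\}$, $|\tau|\le\tau_0$ and $|\eta|\le\frac23\ell$. We have just found $C^+$. We obtain $C^-$ by reflecting the set found for $-\theta$. Finally, for $(b,\eta)\in C$ put $\alpha:=|\eta|/\ell\le2/3$. Then

$$(b,\eta)=\alpha\,(p,\pm\ell)+(1-\alpha)\,(b',0),\qquad b'=p+\frac{b-p}{1-\alpha}\in\operatorname{int}K .$$

Since $(b',0)\in\operatorname{int}P$ and $\alpha<1$, it follows that $(b,\eta)\in\operatorname{int}P$. □

**Lemma A.2** Let $n\ge3$, let $F_1,\dots,F_k$ be centered finite subsets of $\operatorname{int}\Delta^n$, and let $K:=\operatorname{conv}\bigcup_jF_j$. If $u\in\operatorname{int}K$, then $u\in\operatorname{conv}(F_j\cap\partial K)$ for some $j$.

**Proof of lemma:** Suppose that this fails for every $j$. For small $h\ge0$, leave the points of $F_j\cap\partial K$ at height $0$, and lift the other points of $F_j$ to height $h$. Let $(q_j(h),\eta_j(h))$ be the selection from the resulting set. It is continuous in $h$ and equals $(u,0)$ at $h=0$. For small $h>0$, therefore, $q_j(h)\notin\operatorname{conv}(F_j\cap\partial K)$. The selection must then give positive weight to the lifted points, so $\eta_j(h)>0$.

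Apply $\hat t_{1/q_j(h)}$ to the lifted set, and call the result $B_j(h)$. Then

$$\mathit{sel}(B_j(h))=(u,\theta_j(h)),$$

where $\theta_j$ is continuous, $\theta_j(0)=0$, and $\theta_j(h)>0$ for small $h>0$. The points of $B_j(h)$ that come from $\partial K$ still have height $0$. As $h\to0$, each point of $B_j(h)$ converges to the corresponding point of $F_j\times\{0\}$.

For small $\theta>0$ let $h_j$ be the least $h$ with $\theta_j(h)=\theta$. Then $h_j\to0$ as $\theta\to0$. Take $p,\ell,C,P$ from lemma A.1. Let $P_\theta$ be the convex hull of $(p,\ell)$, $(p,-\ell)$, and those points of $B_1(h_1),\dots,B_k(h_k)$ that come from $\partial K$. Every vertex of $K$ belongs to some $F_j$, so $P_\theta\to P$ as $\theta\to0$.

The remaining points of the $B_j(h_j)$ converge to points of $\operatorname{int}P$. For small $\theta$, the polytope $P_\theta$ therefore contains all these points, and also $C$. It is then the convex hull of the union of the sets

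$$B_1(h_1),\ \dots,\ B_k(h_k),\quad C^+\cup\{(p,\ell)\},\quad C^-\cup\{(p,-\ell)\}.$$

All of them have the selection $(u,\theta)$, so $\mathit{sel}(P_\theta)=(u,\theta)$ by (P5). But $P_\theta$ is invariant under reflection, and so its selection has height $0$. This is a contradiction. □

**Lemma A.3** Let $n\ge3$, and let $F\ne\{u\}$ be a centered finite subset of $\operatorname{int}\Delta^n$. There is a symmetric compact convex set $E\subseteq\Delta^n$ such that

**(A)** $F\subseteq E$ and $u\in\operatorname{conv}(F\cap\partial E)$;

**(B)** every centered finite set $F'$ satisfies $F'\subseteq E$ or $u\in\operatorname{conv}(F'\setminus\operatorname{int}E)$.

**Proof of lemma:** The symmetric compact convex subsets of $\Delta^n$ that contain $F$ form a compact space in the Hausdorff metric, by Blaschke's selection theorem (Schneider 2014). All of them have $u$ in their interior. Condition (A) defines a closed subset of this space, and so does (B) for each fixed $F'$. This is because a point outside $\operatorname{int}E_k$ for infinitely many $k$ is outside the interior of $\lim E_k$. It therefore suffices to satisfy (A), together with (B) for the members of a finite family $\mathcal F_0$ of centered sets.

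We may assume that $\mathcal F_0$ contains $F$, does not contain $\{u\}$, and is closed under permutations. Given a nonempty $\mathcal F_i$, let $K_i:=\operatorname{conv}\bigcup\mathcal F_i$. Obtain $\mathcal F_{i+1}$ by removing all $F'$ with $u\in\operatorname{conv}(F'\cap\partial K_i)$. Each $\mathcal F_i$ is closed under permutations, so $K_i$ is symmetric and has $u$ in its interior. By lemma A.2, at least one set is removed in each step.

Let $F$ be removed in step $i$, and put $E:=K_i$. Then (A) holds. The members of $\mathcal F_i$ are contained in $E$. A set $F'$ removed in a step $j<i$ has $u\in\operatorname{conv}(F'\cap\partial K_j)$, and $\partial K_j$ does not meet $\operatorname{int}E$. This proves (B) for all members of $\mathcal F_0$. □

We need some terminology for a compact convex set $E\subseteq\Delta^n$ with $u\in\operatorname{int}E$. A *normal* at $x\in\partial E$ is a vector $g\ne0$ with $\langle g,x\rangle=0$ and $\langle g,p\rangle\le0$ for all $p\in E$. The *gauge*

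$$\gamma(p):=\inf\{\lambda>0\mid u+(p-u)/\lambda\in E\}$$

is a finite convex function on the affine hull of $\Delta^n$. Its subgradients at $x$ correspond to the normals with $\langle g,u\rangle=-1$. We call $x$ *smooth* if $\gamma$ is differentiable at $x$. A finite convex function is differentiable almost everywhere, and each of its subgradients at a point is in the closed convex hull of the limits of gradients at nearby points (Rockafellar 1970, theorems 25.5 and 25.6). Since the gradient of $\gamma$ is constant along rays from $u$, these nearby points can be taken on $\partial E$.

**Lemma A.4** Let $m$ be even, and let $E\subseteq\Delta^m$ be a symmetric compact convex set with $u\in\operatorname{int}E$ that satisfies (B). Let $\varepsilon\in\{-1,1\}^m$ with $\sum_i\varepsilon_i=0$. If $g$ is a normal at $x\in\partial E\cap\operatorname{int}\Delta^m$, then

$$\langle\varepsilon,x\rangle<0\quad\Rightarrow\quad\sum_i\varepsilon_ig_ix_i\le0 .$$

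**Proof of lemma:** Suppose that $\langle\varepsilon,x\rangle<0$ and $\sum_i\varepsilon_ig_ix_i>0$. Both inequalities are strict, and the second is linear in $g$. By the facts just quoted, we may therefore assume that $x$ is smooth.

We first find a boundary point for which both expressions are positive. Exchanging two coordinates of $x$ gives a point of $E$, so $(g_i-g_j)(x_i-x_j)\ge0$ for all $i,j$. Hence $x$ and $g$ can be sorted simultaneously. Choose a permutation that moves the upper half in this order to $I:=\{i\mid\varepsilon_i=1\}$, and let $y$ and $g'$ be the images of $x$ and $g$. Then $y$ is a smooth boundary point with normal $g'$, and $\langle\varepsilon,y\rangle>0$ because $y\ne u$.

Since $\langle g',y\rangle=0$, the largest entry of $g'$ is positive. Either $g'\ge0$ on $I$, or $g'<0$ on the complement of $I$. In both cases $\sum_{i\in I}g'_iy_i>0$, and therefore $\sum_i\varepsilon_ig'_iy_i>0$.

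Let $t^s\in T_m$ be the reweighting by $(e^{s\varepsilon_1},\dots,e^{s\varepsilon_m})$. At $s=0$ the derivative of $\langle g,t^sx\rangle$ is $\sum_i\varepsilon_ig_ix_i>0$, and the same holds for $g'$ and $y$. As $x$ and $y$ are smooth, $t^{-s}x$ and $t^{-s}y$ lie in $E$ for small $s>0$. Fix such an $s$, so small that $\langle\varepsilon,\cdot\rangle$ is nonzero at both points.

Let $G$ be the group of permutations that fix $\varepsilon$, and let $\sigma$ be a permutation of order two with $\sigma\varepsilon=-\varepsilon$. Then $\sigma t^{-s}=t^s\sigma$. Hence $\psi:=\sigma t^{-s}$ is an involution, and $\psi u=t^su\ne u$. Since $t^{-s}$ commutes with $G$ and $\sigma$ normalizes $G$, the set

$$Z:=Gx\cup Gy\cup G\psi x\cup G\psi y\ \subseteq\ E$$

is invariant under $\psi$. So $\psi$ fixes $\mathit{sel}(Z)$, and $Z$ is not centered. We obtain a contradiction by covering $Z$ with centered sets.

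Let $z\in Z$, and suppose first that $\langle\varepsilon,z\rangle<0$. Put $z_\alpha:=u+\alpha(z-u)$ and $y_\beta:=u+\beta(y-u)$ for $\alpha\in[0,1]$ and $\beta\in[0,\beta_1]$. Here $\beta_1>1$ is chosen so that $y_{\beta_1}\in\operatorname{int}\Delta^m$. Define the continuous function

$$f(\alpha,\beta):=\langle\varepsilon,\ \mathit{sel}(Gz_\alpha\cup Gy_\beta)\rangle .$$

The selection is fixed by $G$, and so has the form $u+c\varepsilon$. Thus $Gz_\alpha\cup Gy_\beta$ is centered iff $f(\alpha,\beta)=0$.

For $\alpha<1<\beta$ the set $Gz_\alpha$ lies in $\operatorname{int}E$. The set $Gy_\beta$ lies outside $E$, in the open half-space $\langle\varepsilon,\cdot\rangle>0$, which does not contain $u$. By (B), $f$ has no zero in the region $\alpha<1<\beta$. This region is connected, and $f(0,\beta)\ge0$ because a selection lies in the convex hull. So $f>0$ throughout the region, and $f(1,1)\ge0$ by continuity. On the other hand $f(1,0)\le0$. Hence $Gz\cup Gy_\beta$ is centered for some $\beta\in[0,1]$.

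The barycenters of $Gx$ and $Gy$ lie on the line $u+\mathbb R\varepsilon$, on opposite sides of $u$. So $u\in\operatorname{conv}Z$, and therefore $Gy_\beta\subseteq\operatorname{conv}Z$. The case $\langle\varepsilon,z\rangle>0$ is the same, with $x$ and $-\varepsilon$ in place of $y$ and $\varepsilon$. Thus every point of $Z$ belongs to a centered finite subset of $\operatorname{conv}Z$. By (P5), $Z$ is centered, a contradiction. □

We can now finish the proof of the theorem. Both $\mathit{sel}$ and $\mathit{sel}_{mm}$ satisfy (P1), (P3) and (P4). It therefore suffices to show that $\mathit{sel}_{mm}(F)=u$ for every centered finite set $F\subseteq\operatorname{int}\Delta^n$ with $n\ge3$ and $F\ne\{u\}$.

For $k\ge1$ the set $\kappa^kF\subseteq\Delta^{2^kn}$ is centered. Let $\hat E_k$ be the set given for it by lemma A.3, and let

$$E_k:=\{p\in\Delta^n\mid\kappa^kp\in\hat E_k\}.$$

The set $E_k$ is symmetric, compact and convex. Its gauge is the gauge of $\hat E_k$ composed with $\kappa^k$. Hence $F\subseteq E_k$ and $u\in\operatorname{conv}(F\cap\partial E_k)$.

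The $2^kn$ states form $n$ blocks of size $2^k$. Let $g$ be a normal of $E_k$ at $x\in\partial E_k\cap\operatorname{int}\Delta^n$, and let $\hat g$ have the value $g_i$ throughout block $i$. Averaging within the blocks maps $\hat E_k$ into $\kappa^kE_k$ and does not change $\langle\hat g,\cdot\rangle$. So $\hat g$ is a normal of $\hat E_k$ at $\kappa^kx$.

Let $w\in[-1,1]^n$ have sum zero, with all entries integer multiples of $2^{1-k}$. There is a sign vector $\varepsilon$ whose mean on block $i$ is $w_i$, and this vector has sum zero. Lemma A.4 gives

$$\langle w,x\rangle<0\quad\Rightarrow\quad\sum_iw_ig_ix_i\le0. \tag{2}$$

Pass to a subsequence along which $E_k$ converges to a set $E$. Then $E$ is symmetric, $F\subseteq E$, $u\in\operatorname{int}E$, and $u\in\operatorname{conv}(F\cap\partial E)$.

Let $x\in\partial E\cap\operatorname{int}\Delta^n$ be smooth, and let $g$ be its normal of length one. The points of $\partial E_k$ on the ray from $u$ through $x$ converge to $x$. Normals of length one at these points converge to $g$, since every limit point of them is a normal of $E$ at $x$. Thus (2) holds for $x$, $g$, and all $w\in[-1,1]^n$ with dyadic entries and sum zero. By density and scaling, it holds for all $w$ with sum zero.

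The vectors $(g_ix_i)_i$ and $x-u$ are both nonzero and have sum zero. So (2) forces the first to be a positive multiple of the second:

$$g_i=c\Big(1-\frac1{nx_i}\Big)=c\Big(1+\frac{\partial\varphi}{\partial x_i}(x)\Big)\qquad\text{for some }c>0 .$$

Consequently the derivative of $\varphi$ at $x$ vanishes on the tangent space of $\partial E$, which consists of the $v$ with $\sum_iv_i=0$ and $\langle g,v\rangle=0$.

Let $L$ be the affine hull of $\Delta^n$, and let $\gamma$ be the gauge of $E$. The radial projection $\xi(p):=u+(p-u)/\gamma(p)$ from $L\setminus\{u\}$ onto $\partial E$ is locally Lipschitz. On the open set $\xi^{-1}(\operatorname{int}\Delta^n)$, the locally Lipschitz function $\varphi\circ\xi$ has derivative zero wherever $\gamma$ is differentiable. It is therefore locally constant.

Take $a\in F\cap\partial E$, and let $R:=\varphi(a)$. The set $\xi^{-1}(\{\varphi=R\})$ is nonempty and open. It is also closed in $L\setminus\{u\}$, because $\{\varphi=R\}$ is compact. Since $n\ge3$, the space $L\setminus\{u\}$ is connected. Hence $\varphi=R$ on all of $\partial E$, and $\varphi\le R$ on $E$ by convexity.

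The points of $F\cap\partial E$ therefore maximize $\varphi=d(\cdot,u)$ on $\operatorname{conv}F$, and $u$ is a mixture of them. By lemma 2.4, $\mathit{sel}_{mm}(F)=u$. □

**Proof of Proposition 3.1:** We have $0<H(A)<\infty$. As in the proof of lemma 2.4, the integral is strictly convex in $y=\log q$ modulo constants, and tends to infinity with $y$. So it has exactly one critical point, which is its minimizer. By (1) and the invariance of $H$, its gradient is

$$\int_A(u-t_{1/q}\,p)\,dH(p)=H(A)\big(u-\mathit{chm}(t_{1/q}A)\big).$$

This vanishes iff $\mathit{chm}(t_{1/q}A)=u$. □

**Proof of Proposition 4.1:** (i) Entropy is continuous, symmetric and strictly concave, and $\kappa$ increases it by $\log2$. This gives (P2)–(P4). A point $q\in A$ maximizes entropy iff $\sum_i(p_i-q_i)\log q_i\ge0$ for all $p\in A$. This condition is affine in $p$, which gives (P5). Example 2.6 refutes (P1).

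(ii) The map $p\mapsto p/p_j$ sends $A$ onto a compact convex set, on which $\sum_i\log x_i$ is strictly concave. So $N^j(A)$ is unique, and hence continuous in $A$. Obstinacy is immediate. A reweighting multiplies the objective by a constant, which gives (P1). The map $\kappa$ squares the objective, for either copy of state $j$, which gives (P4). A point $q\in A$ equals $N^j(A)$ iff

$$\sum_ip_i/q_i\le n\,p_j/q_j\qquad\text{for all }p\in A.$$

This condition is linear in $p$, which gives (P5). Principle (P2) fails by (iv).

(iii) The Perron eigenvector is a positive combination of the columns of $M$, so its normalization lies in $A$. It depends continuously on $M$. A reweighting $t_r$ conjugates $M$ by $\operatorname{diag}(r)$, and a permutation conjugates it by a permutation matrix. The map $\kappa$ replaces each entry of $M$ by a constant $2\times2$ block. Hence (P1)–(P4) hold.

For the set $A$ of example 2.6, the columns of $M$ are $(1,1,4)$, $(1,1,4)$ and $(1,1,1)$. The eigenvector is $(1,1,z)$ with $z^2+z=8$, so $z\approx2.372$. Thus $\mathit{sel}_P\ne\mathit{sel}_{mm}$, and (P5) fails by theorem 2.5.

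(iv) Let $A,B\in\mathcal K^n$ be small Euclidean balls around $u$, with $B\subseteq\operatorname{int}A$. By (P2), both have the selection $u$. For $t\in T_n$ close to the identity but different from it, $u\in tB\subseteq A$. Obstinacy gives $\mathit{sel}(tB)=u$, whereas (P1) gives $\mathit{sel}(tB)=tu\ne u$. □

**Proof of Proposition 4.2:** Order the states as $11,10,01,00$. Then $J$ is the segment from $(0,1,2,2)/5$ to $(1,0,1,3)/5$, and the product distribution is $(2,3,8,12)/25$. Let $\pi$ exchange the first two states and also the last two, and let $r=(4,3,2,6)$. The map $t_r\circ\pi$ exchanges the endpoints of $J$, so it maps $J$ onto itself and must fix the selection. But it sends the product distribution to $(2,1,4,8)/15$. □

**Proof of Corollary 4.3:** (i) By theorem 2.5 the rule is $\mathit{sel}_{mm}$. By (P1) we may assume that $A$ and $B$ both have the selection $u$. The function $\varphi$ is convex, and $\varphi(p\otimes p')=\varphi(p)+\varphi(p')$. So products of maximizers on $A$ and on $B$ are maximizers on $A\otimes B$. By lemma 2.4, $u\otimes u$ is a mixture of such products, and is therefore selected.

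(ii) The map $\kappa$ is a composition of splittings. A rule as described would thus satisfy (P4), and be equal to $\mathit{sel}_{mm}$. By (P2), it selects $(1/2,1/2)$ from the segment between $(1/3,2/3)$ and $(2/3,1/3)$. Splitting the first state turns this segment into the set $A$ of example 2.6, and the selected point into $(1,1,2)/4$. But $z=2$ does not solve $(2z+4)^3=4(2z+1)^3$. □
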